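\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Order of Semi-Convergence of CGME, LSQR and LSMR for Linear
Discrete Ill-Posed Problems: A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear discrete ill-posed problem $\min\|Ax-b\|$ with noisy $b$, the
Krylov solvers CGME, LSQR and LSMR regularize when they are stopped early.
A theorem of Jia states that CGME semi-converges no later than LSQR, and LSQR
no later than the truncated SVD method. Its proof locates semi-convergence
just before the first iteration at which a noise-dominated SVD component
passes the filter undamped. With this meaning, we prove the theorem in full,
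together with its counterpart for LSMR, from two short lemmas. The iterates
of each solver are averages of those of the preceding one, and the vectors
that damp all noise-dominated components form a convex set. No Ritz values,
interlacing theorems or formulas for the filters are needed. If
semi-convergence is instead taken to mean the iteration of least error, the
theorem cannot be proved: we give $3\times3$ counterexamples to both of its
inequalities, and sufficient conditions that restore them.
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

We study the linear discrete ill-posed problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}\|Ax-b\|,\qquad A\in\mathbb{R}^{m\times n},\qquad
b=b_{true}+e,\qquad b_{true}=Ax_{true},
\end{equation}
in which $\|\cdot\|$ is the 2-norm and $e$ is noise. Let $m\ge n$, and let
$A=\sum_{i=1}^n\sigma_iu_iv_i^T$ be the singular value decomposition (SVD).
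As in \cite{jia}, we assume
\begin{equation}\label{assume}
\sigma_1>\sigma_2>\cdots>\sigma_n>0,\qquad u_i^Tb\ne0,\quad i=1,\ldots,n.
\end{equation}
The case $m<n$ reduces to the square case on restricting $A$ to the range of
$A^T$, which contains all the iterates considered below.

Every $x\in\mathbb{R}^n$ can be written as
$$
x=\sum_{i=1}^nf_i(x)\frac{u_i^Tb}{\sigma_i}v_i,\qquad
f_i(x)=\frac{\sigma_iv_i^Tx}{u_i^Tb}.
$$
The \emph{filters} $f_i(x)$ are linear in $x$, and
\begin{equation}\label{res}
u_i^T(b-Ax)=(1-f_i(x))\,u_i^Tb,\qquad i=1,\ldots,n.
\end{equation}
All filters of $x_{naive}=A^\dagger b$ equal one. The truncated SVD (TSVD)
solution $x_k^{tsvd}$ has filters one for $i\le k$ and zero for $i>k$. The
\emph{transition point} $k_0$ separates the coefficients $u_i^Tb$ dominated by
$b_{true}$, $i\le k_0$, from those dominated by $e$, and $x_{k_0}^{tsvd}$ is
the best TSVD solution \cite{hansen98}. The usual model, adopted in
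\cite{jia}, is
\begin{equation}\label{model}
|u_i^Tb_{true}|=\sigma_i^{1+\beta}\ \ (\beta>0),\qquad
|u_i^Te|\approx\eta,\qquad \|e\|<\|b_{true}\|.
\end{equation}
Our main proof does not use \eqref{model} and allows any
$k_0\in\{1,\ldots,n\}$.

Jia \cite[Theorem 4.4]{jia} states that the iterations at which CGME and LSQR
semi-converge satisfy
\begin{equation}\label{jia}
k^*_{cgme}\le k^*_{lsqr}\le k_0,
\end{equation}
and argues in \cite[Remark 6.2]{jia} that $k^*_{lsqr}\le k^*_{lsmr}$. The
index $k^*$ is not defined formally there, and it is used in two senses.

In the proofs, an iterate counts as \emph{deteriorated} by the noise when it
has a filter $f_i\ge1$ with $i>k_0$, and semi-convergence is placed before the
first such iterate. Accordingly, for a solver with iterates
$x_0=\mathbf{0},x_1,\ldots,x_n$ we define
\begin{equation}\label{kstar}
\mathcal{C}=\{x:\ f_i(x)<1\ \text{for all}\ i>k_0\},\qquad
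k^*=\max\{k\le n:\ x_0,\ldots,x_k\in\mathcal{C}\}.
\end{equation}
For the TSVD method this gives $k^*=k_0$. The proofs in \cite{jia} also detect
deterioration by a Ritz value dropping past $\sigma_{k_0+1}$, and we verify in
Section~\ref{ritz} that this gives the same index. We prove \eqref{jia} and
the inequality for LSMR in this sense, with no additional hypothesis.

In the introduction and the experiments of \cite{jia}, semi-convergence refers
to the iteration $\widehat{k}$ at which $\|x_k-x_{true}\|$ is smallest. The
two senses are identified there, but they can differ. \emph{We do not prove
\eqref{jia} for $\widehat{k}$, because in that sense it is false}, even under
\eqref{model}.

The only proof of \eqref{jia} known to us is Jia's. It uses the strict
interlacing of the singular values of several bidiagonal matrices
\cite[Theorem 4.2]{jia} and product formulas for the filters of CGME
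\cite[Theorem 4.3]{jia} and LSQR. It then distinguishes whether or not the
Ritz values approximate the $\sigma_i$ in natural order, and it quotes the
second inequality from \cite[Theorem 3.1]{jiaa}. LSMR requires a further
interlacing result \cite[Theorem 6.3]{jia}.

We replace all of this by the observation that $k^*$ records the first exit
from a convex set. The two tools that exploit it are classical. The first is
that minimal residual iterates are averages of conjugate gradient iterates.
This goes back to Hestenes and Stiefel \cite[Section 7]{hs} and underlies
residual smoothing \cite{zw}. For the present three solvers, the corresponding
identities between residuals are given by Hn\v{e}tynkov\'a, Kub\'inov\'a and
Ple\v{s}inger \cite[Section 3]{hkp}, whose work is the closest to our
argument. The second is the device of testing orthogonality against a
polynomial with prescribed zeros \cite[Section 3.3]{szego}. We prove both in
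the form needed. What we have not found in the literature is their use for
\eqref{jia}, and the counterexamples.

Section~\ref{methods} defines the solvers, and Section~\ref{main} contains the
whole proof of the main theorem. Section~\ref{ritz} expresses $k^*$ through
Ritz values. Section~\ref{error} treats the iteration of least error, and
Section~\ref{conclu} concludes.

We write $\mathcal{K}_k(H,c)=\mathrm{span}\{c,Hc,\ldots,H^{k-1}c\}$ and assume
exact arithmetic.

\section{The CGME, LSQR and LSMR algorithms}\label{methods}

For $1\le k\le n$ put
$$
M=AA^T,\qquad \mathcal{U}_k=\mathcal{K}_k(M,b),\qquad
\mathcal{V}_k=A^T\mathcal{U}_k=\mathcal{K}_k(A^TA,A^Tb).
$$
Both subspaces have dimension $k$ by \eqref{assume}. Let the columns of $P_k$
and $Q_k$ be their nested orthonormal bases, as generated by Lanczos
bidiagonalization. All three solvers start from $x_0=\mathbf{0}$. The CGME
iterate is
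$$
x_k^{cgme}=Q_k(P_k^TAQ_k)^{-1}P_k^Tb;
$$
see \cite[(4.1)]{jia}. The inverse exists because the columns of $A^TP_k$ form
a basis of $\mathcal{V}_k$. The iterates $x_k^{lsqr}$ of LSQR \cite{ps} and
$x_k^{lsmr}$ of LSMR \cite{fs} minimize $\|b-Ax\|$ and $\|A^T(b-Ax)\|$,
respectively, over $\mathcal{V}_k$. They are unique since $A$ has full column
rank.

In the spirit of \cite{hanke}, we treat the solvers as one family. Denote the
iterates of CGME, LSQR and LSMR by $x_k^{[0]}$, $x_k^{[1]}$ and $x_k^{[2]}$,
and put $\langle y,z\rangle_s=y^TM^sz$. Then
\begin{equation}\label{min}
x_k^{[s+1]}\ \text{is the unique minimizer of}\
\langle b-Ax,b-Ax\rangle_s\ \text{over}\ \mathcal{V}_k,\qquad s=0,1,
\end{equation}
and
\begin{equation}\label{orth}
\langle b-Ax_k^{[s]},z\rangle_s=0\quad\text{for all}\ z\in\mathcal{U}_k,
\qquad s=0,1,2.
\end{equation}
For $s=0$, \eqref{orth} says that $P_k^T(b-Ax_k^{cgme})=\mathbf{0}$, which is
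immediate from the definition. For $s=1,2$, it is the system of normal
equations of the two minimization problems.

\section{The semi-convergence of CGME, LSQR and LSMR}\label{main}

The first lemma compares consecutive solvers.

\begin{lemma}\label{average}
For $s=0,1$ and $1\le k\le n$, the iterate $x_k^{[s+1]}$ is a convex
combination of $x_0^{[s]},\ldots,x_k^{[s]}$.
\end{lemma}

\begin{proof}
Put $r_j=b-Ax_j^{[s]}$ and $d_j=\langle r_j,r_j\rangle_s\ge0$ for
$0\le j\le k$. If some $d_j=0$, then $x_k^{[s+1]}=x_j^{[s]}$ by \eqref{min}.
So let all $d_j>0$.

For $j<l\le k$ we have $r_j\in\mathcal{U}_{j+1}\subseteq\mathcal{U}_l$, so
$\langle r_l,r_j\rangle_s=0$ by \eqref{orth}. Hence the $r_j$ are linearly
independent, and the $k+1$ points $x_j^{[s]}$ are affinely independent. Every
$x$ in the $k$ dimensional space $\mathcal{V}_k$ is therefore of the form
$\sum_jc_jx_j^{[s]}$ with $\sum_jc_j=1$. Its residual is $\sum_jc_jr_j$, so
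$$
\langle b-Ax,b-Ax\rangle_s=\sum_{j=0}^kc_j^2d_j.
$$
Subject to $\sum_jc_j=1$, this sum is smallest for
\begin{equation}\label{weights}
c_j=\frac{d_j^{-1}}{d_0^{-1}+\cdots+d_k^{-1}}>0.
\end{equation}
By \eqref{min}, these are the weights of $x_k^{[s+1]}$.
\end{proof}

The second lemma compares each solver with the TSVD method.

\begin{lemma}\label{exit}
For $s=0,1,2$ and $k_0<k\le n$, we have $x_k^{[s]}\notin\mathcal{C}$.
\end{lemma}

\begin{proof}
The polynomial $p(\lambda)=\prod_{j=1}^{k_0}(\sigma_j^2-\lambda)$ vanishes at
$\sigma_i^2$ for $i\le k_0$ and is positive at $\sigma_i^2$ for $i>k_0$. Its
degree is less than $k$, so we may take $z=p(M)b$ in \eqref{orth}. Let
$b_\perp$ be the component of $b$ orthogonal to the range of $A$. By
\eqref{res},
$$
\sum_{i=k_0+1}^n\bigl(1-f_i(x_k^{[s]})\bigr)\,
\sigma_i^{2s}\,p(\sigma_i^2)\,(u_i^Tb)^2
=-p(0)\langle b_\perp,b_\perp\rangle_s\le0.
$$
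If $x_k^{[s]}$ were in $\mathcal{C}$, every term of the sum would be positive.
\end{proof}

The main theorem follows at once.

\begin{theorem}\label{semi}
Under \eqref{assume}, the semi-convergence iterations \eqref{kstar} satisfy
\begin{equation}\label{chain}
k^*_{cgme}\le k^*_{lsqr}\le k^*_{lsmr}\le k_0.
\end{equation}
\end{theorem}

\begin{proof}
The set $\mathcal{C}$ is convex because the $f_i$ are linear. If it contains
$x_0^{[s]},\ldots,x_k^{[s]}$, then by Lemma~\ref{average} it contains
$x_0^{[s+1]},\ldots,x_k^{[s+1]}$. Taking $s=0,1$ gives the first two
inequalities. Lemma~\ref{exit} gives the third.
\end{proof}

\begin{remark}
The result does not depend on the threshold one in \eqref{kstar}. The first
two inequalities hold with $\mathcal{C}$ replaced by any convex set containing
$\mathbf{0}$, for instance a ball $\|x\|\le R$. All three hold if that set is
contained in $\mathcal{C}$. In particular, \eqref{chain} remains true if an
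iterate counts as deteriorated as soon as $|f_i|\ge\delta_i$ for some $i>k_0$,
for arbitrary tolerances $\delta_i\in(0,1]$.
\end{remark}

\section{The semi-convergence iteration and the Ritz values}\label{ritz}

This section is not needed for Theorem~\ref{semi}. It confirms that
\eqref{kstar} agrees with the Ritz value test of \cite{jia,jiaa}. Put
$$
(H,c,W_k)=(AA^T,b,P_k)\ \text{for CGME},\qquad
(H,c,W_k)=(A^TA,A^Tb,Q_k)\ \text{for LSQR}.
$$
The matrix $T_k=W_k^THW_k$ is positive definite, and its leading principal
submatrices are $T_1,\ldots,T_k$. The square roots
$\theta_1^{(k)}\ge\cdots\ge\theta_k^{(k)}$ of its eigenvalues are the Ritz
values. They are the singular values of the matrices called $\bar B_k$ and
$B_k$, respectively, in \cite{jia}.

\begin{theorem}\label{same}
For CGME and LSQR, and $1\le i,k\le n$,
\begin{equation}\label{filter}
1-f_i(x_k)=\frac{\det(T_k-\sigma_i^2I)}{\det T_k}
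=\prod_{j=1}^k\Bigl(1-\frac{\sigma_i^2}{(\theta_j^{(k)})^2}\Bigr).
\end{equation}
If $k_0<n$, then $k\le k^*$ if and only if $\theta_k^{(k)}>\sigma_{k_0+1}$.
\end{theorem}

\begin{proof}
Since $x_k\in\mathcal{V}_k$, we have $b-Ax_k=\rho(M)b$ for a polynomial $\rho$
of degree at most $k$ with $\rho(0)=1$. By \eqref{res},
$1-f_i(x_k)=\rho(\sigma_i^2)$, and \eqref{orth} reads
$W_k^T\rho(H)c=\mathbf{0}$.

Put $w=W_k^Tc$. Since $H^jc$ lies in the range of $W_k$ for $j<k$, induction
gives $W_k^TH^jc=T_k^jw$ for $j\le k$. Thus $\rho(T_k)w=\mathbf{0}$, while
$w,T_kw,\ldots,T_k^{k-1}w$ are linearly independent. So, up to a scalar
factor, $\rho$ is the only polynomial of degree at most $k$ with
$\rho(T_k)w=\mathbf{0}$. By the Cayley--Hamilton theorem,
$\rho(\lambda)=\det(T_k-\lambda I)/\det T_k$, which proves \eqref{filter}.

Consequently, $k\le k^*$ means that $\det(T_j-\sigma_i^2I)>0$ for all
$1\le j\le k$ and $i>k_0$. By Sylvester's criterion, this means that
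$T_k-\sigma_i^2I$ is positive definite for all $i>k_0$, that is,
$\theta_k^{(k)}>\sigma_{k_0+1}$.
\end{proof}

Formula \eqref{filter} is standard for LSQR \cite[p.~146]{hansen98} and is
\cite[Theorem 4.3]{jia} for CGME. The last assertion recovers the two cases of
Jia's proof. If the Ritz values appear in natural order, so that
$\theta_{k_0}^{(k_0)}>\sigma_{k_0+1}$, then $k^*=k_0$. If one of them falls
below $\sigma_{k_0+1}$ at an iteration $k\le k_0$, then $k^*<k_0$. In the
borderline case $\theta_k^{(k)}=\sigma_{k_0+1}$ we have $f_{k_0+1}(x_k)=1$,
so $x_k$ is deteriorated.

\begin{remark}
For LSMR, \cite[Remark 6.2]{jia} applies the Ritz value test to the number
$\widetilde\theta_k^{(k)}$ whose square is the minimum of $\|A^TAx\|$ over
unit vectors $x\in\mathcal{V}_k$. This variant of the comparison with LSQR is
also immediate. For such $x$ we have $\|Ax\|^2=x^TA^TAx\le\|A^TAx\|$, so the
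smallest Ritz value of LSQR is at most $\widetilde\theta_k^{(k)}$.
\end{remark}

\section{The iteration of least error}\label{error}

Put $E(x)=\|x-x_{true}\|$. For each solver, let $\widehat{k}$ be the smallest
minimizer of $E(x_k)$ over $1\le k\le n$.

\begin{theorem}\label{counter}
Each of the inequalities $\widehat{k}_{cgme}\le\widehat{k}_{lsqr}$ and
$\widehat{k}_{lsqr}\le k_0$ fails for some $3\times3$ problem that satisfies
\eqref{assume} and \eqref{model} with $|u_i^Te|=\eta$ for all $i$. In these
problems $k_0$ minimizes the TSVD error, and
$|u_{k_0}^Tb_{true}|>\eta>|u_{k_0+1}^Tb_{true}|$.
\end{theorem}

\begin{proof}
Take the following two problems.
\begin{center}
\begin{tabular}{ccccccc}
\hline
 & $A$ & $\beta$ & $x_{true}$ & $b_{true}$ & $e$ & $k_0$\\
\hline
I & $\mathrm{diag}(6,3,2)$ & $1$ & $(6,3,2)$ & $(36,9,4)$ & $(5,5,-5)$ & $2$\\
II & $\mathrm{diag}(100,9,4)$ & $1/2$ & $(10,3,2)$ & $(1000,27,8)$
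 & $(28,28,28)$ & $1$\\
\hline
\end{tabular}
\end{center}
For $m=n=3$ the iterates are explicit. Put $\lambda_i=\sigma_i^2$,
$\omega_i=\lambda_i^s(u_i^Tb)^2$ and
$\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. Then
$x_3^{[s]}=x_{naive}$ and
\begin{equation}\label{explicit}
f_i(x_1^{[s]})=\lambda_i\frac{\sum_j\omega_j}{\sum_j\omega_j\lambda_j},\qquad
f_i(x_2^{[s]})=1-\frac{\lambda_i\ell_i/\omega_i}
{\sum_j\lambda_j\ell_j^2/\omega_j}.
\end{equation}
Indeed, $x_k^{[s]}$ is determined by $1-f_i=\rho(\lambda_i)$ with
$\deg\rho\le k$ and $\rho(0)=1$, together with \eqref{orth}, which reads
$\sum_i\omega_i(1-f_i)\lambda_i^j=0$ for $0\le j<k$. For $k=1$ these
conditions are clear. For $k=2$ they follow from the Lagrange identity
$\sum_i\ell_iq(\lambda_i)=q(0)$, valid for $\deg q\le2$.

Evaluating \eqref{explicit} gives the following values, rounded to the digits
shown.
\begin{center}
\small
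\begin{tabular}{llccrrr}
\hline
 & & $x_1$ & $x_2$ & $E(x_1)^2$ & $E(x_2)^2$ & $E(x_3)^2$\\
\hline
I & CGME & $(7.417,1.266,-0.060)$ & $(6.833,4.681,-0.254)$
 & 9.26 & \textbf{8.60} & 9.72\\
 & LSQR & $(6.982,1.192,-0.057)$ & $(6.833,4.673,-0.253)$
 & \textbf{8.46} & 8.57 & 9.72\\
 & TSVD & $(6.833,0,0)$ & $(6.833,4.667,0)$
 & 13.69 & \textbf{7.47} & 9.72\\
\hline
II & LSQR & $(10.280,0.050,0.014)$ & $(10.280,6.521,1.909)$
 & 12.73 & \textbf{12.49} & 58.76\\
 & TSVD & $(10.280,0,0)$ & $(10.280,6.111,0)$
 & \textbf{13.08} & 13.76 & 58.76\\
\hline
\end{tabular}
\end{center}
Thus $\widehat{k}_{cgme}=2>1=\widehat{k}_{lsqr}$ for problem I, and
$\widehat{k}_{lsqr}=2>1=k_0$ for problem II.
\end{proof}

\begin{remark}
The minima are strict, so they persist for an open set of vectors $e$, which
has positive probability under Gaussian white noise. They also persist for
arbitrarily ill-conditioned matrices, if the noise coefficients may have
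unequal sizes. Append $\sigma_4=\epsilon^2$, with fourth components
$\sigma_4^\beta$ in $x_{true}$ and $\epsilon$ in $e$. For $k\le3$,
\eqref{orth} is a linear system for the coefficients of $\rho$ that is
nonsingular at $\epsilon=0$. So the first three errors tend to those in the
table as $\epsilon\to0$, while the fourth is at least $1/\epsilon$.
\end{remark}

Some extra hypothesis is therefore necessary for $\widehat{k}$. Each lemma of
Section~\ref{main} supplies one.

\begin{theorem}\label{restore}
{\rm(i)} If $\widehat{k}_{cgme}<n$ and $E(x_k^{cgme})\le E(x_k^{lsqr})$ for
$1\le k\le\widehat{k}_{cgme}$, then $\widehat{k}_{cgme}\le\widehat{k}_{lsqr}$.

{\rm(ii)} Let $k_0<n$ and $|u_i^Te|\ge|u_i^Tb_{true}|$ for $k_0<i\le n$. If
some LSQR iterate has error less than $\min_{k_0<i\le n}|u_i^Te|/\sigma_i$,
then $\widehat{k}_{lsqr}\le k_0$.
\end{theorem}

\begin{proof}
(i) Let $1\le k\le\widehat{k}_{cgme}$, and take $s=0$ in the proof of
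Lemma~\ref{average}. Each $r_j$, $j\le k$, equals $\rho(M)b$ for a nonzero
polynomial $\rho$ of degree less than $n$, so $d_j>0$ by \eqref{assume}. The
weights \eqref{weights} give
$$
x_k^{lsqr}=(1-c_k)x_{k-1}^{lsqr}+c_kx_k^{cgme},\qquad 0<c_k<1,
$$
and $x_{k-1}^{lsqr}\ne x_k^{cgme}$ by affine independence. The strict
convexity of $E^2$ and the hypothesis yield
$$
E(x_k^{lsqr})^2<(1-c_k)E(x_{k-1}^{lsqr})^2+c_kE(x_k^{lsqr})^2.
$$
Hence the LSQR error decreases strictly up to iteration $\widehat{k}_{cgme}$.

(ii) Let $k>k_0$. By Lemma~\ref{exit}, $f_i(x_k^{lsqr})\ge1$ for some $i>k_0$.
For this $i$,
$$
\sigma_iv_i^T(x_k^{lsqr}-x_{true})
=u_i^Te+\bigl(f_i(x_k^{lsqr})-1\bigr)u_i^Tb.
$$
The hypothesis gives $(u_i^Te)(u_i^Tb)\ge0$, so
$E(x_k^{lsqr})\ge|u_i^Te|/\sigma_i$. Thus $k$ does not minimize the error.
\end{proof}

The error inequality assumed in (i) is \cite[(4.29)]{jia}. It is derived
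informally there and reported to hold for all the test problems. Part (i)
shows that this observation forces the order of the error minima of CGME and
LSQR seen in those experiments.

\section{Conclusions}\label{conclu}

The LSQR iterates are averages of CGME iterates, and the LSMR iterates are
averages of LSQR iterates. The three solvers therefore leave any convex set
containing the origin in that order. One orthogonality relation shows that
each of them passes a noise-dominated component undamped by iteration $k_0+1$.
These two facts prove $k^*_{cgme}\le k^*_{lsqr}\le k^*_{lsmr}\le k_0$ for the
notion of semi-convergence used in the proofs of \cite{jia}. For the iteration
of least error, both inequalities in \eqref{jia} can fail, and they hold under
the conditions of Theorem~\ref{restore}.

\end{document}
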